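\documentclass[10pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\tw}{\tilde{\mathbf{w}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bI}{\mathbf{I}}

\title{Convergence in Mean of the Zero Attracting PNLMS Algorithm
in the Das--Chakraborty Model: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
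\maketitle

\begin{abstract}
Das and Chakraborty showed, within a statistical model, that the zero
attracting proportionate normalized least mean square (ZA-PNLMS) algorithm
is stable in mean for step sizes $0<\mu<2$, and they gave formulas for its
limiting mean weights. We give a short proof of their theorem. We keep their
assumptions of slowly varying gains, independence and nondegenerate input,
and, for the formulas, the existence of the limits that occur in them. Their
angular discretization of the input is replaced by a weaker condition on one
correlation. Stability and the formulas then follow from a single
inequality. Two exactly solvable examples show that the formulas can fail
without the correlation condition, and that the mean need not converge when
the assumed limits do not exist.
\end{abstract}

\begin{IEEEkeywords}
Sparse adaptive filter, PNLMS algorithm, zero attractor, convergence in mean.
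\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{E}{cho} paths and multipath channels often carry most of their
energy in a small number of taps. The proportionate normalized least mean
square (PNLMS) algorithm \cite{Duttweiler} exploits this through a gain
matrix that gives large taps large step sizes. The zero attracting LMS
algorithm \cite{Chen} instead pulls every tap towards zero. Das and
Chakraborty \cite{DC} combined the two mechanisms in the ZA-PNLMS
algorithm.\footnote{All comparisons and equation numbers refer to \cite{DC}.
We have not been able to consult the later journal article \cite{DCj}.}
Their main theorem states that the mean weights are stable for $0<\mu<2$ and
identifies their limits. Its proof diagonalizes the mean update matrix at
each instant, unrolls the resulting norm recursion, and equates successive
means to find the limit. It then evaluates the update matrix by Slock's
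angular discretization \cite{Slock}, and returns to the original weights
through a further approximation. Related algorithms have been treated more
briefly. There is no gain matrix in \cite{Yu}, and the mean gain is held
constant in \cite{GM}. The analysis closest to ours is that of Guo
\emph{et al.} \cite{Guo}, for a proximal subband algorithm. It replaces the
normalizing denominator by its mean, imposes stability on each instantaneous
update matrix, and reads off the steady state on the premise that it is
reached.

In this paper, we prove the theorem of \cite{DC} under assumptions taken
from its model, listed as A1--A3 below. The argument rests on three
observations. First, the angular discretization is unnecessary, because the
one identity it serves to establish follows by taking the expectation of
``denominator times fraction equals numerator.'' Second, the approximation
used to return to the original weights is an exact consequence of the
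independence assumptions. Third, stability and convergence are the same
estimate, applied to the distance from two different points. This also
settles two steps left open in \cite{DC}: the contraction factor is uniform
in time, and the convergence of the mean is deduced from that of the
coefficients of its recursion. As in \cite{DC}, the result is a statement
about the model, whose assumptions are idealizations for a practical filter.

The transform domain variables come from \cite{DC,DCp}. Independence of the
length and the direction of the regressor is part of Slock's model. Replacing
the mean of a ratio by a ratio of means is the familiar averaging principle
\cite{SR}, and \cite{Guo} combines it with the unit trace of the gain matrix.
The estimate for a perturbed contraction is classical \cite{Polyak}. What we
contribute is the short route to the theorem. No result from these works is
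used without proof.

\section{The ZA-PNLMS Algorithm}
An unknown system $\bw_{opt}\in\mathbb{R}^L$ produces the output
$d(n)=\bw_{opt}^T\bx(n)+v(n)$, where $v(n)$ is noise. The regressor $\bx(n)$
has zero mean and a fixed covariance matrix $\bR$, whose diagonal entries all
equal $\sigma_x^2>0$. This is the only consequence of the tapped delay line
structure that we use. With $e(n)=d(n)-\bw^T(n)\bx(n)$, the algorithm is
\begin{equation}\label{update}
\bw(n+1)=\bw(n)+\frac{\mu\,e(n)\bG(n)\bx(n)}{D(n)}-\rho\sgn(\bw(n)),
\qquad D(n)=\bx^T(n)\bG(n)\bx(n)+\delta_P,
\end{equation}
where $\rho\ge0$, $\delta_P\ge0$, and $\sgn$ acts entrywise with
$\sgn(0)=0$. The gain matrix $\bG(n)$ is diagonal, with entries
\[
g_i(n)=\frac{\gamma_i(n)}{\sum_{j}\gamma_j(n)},\qquad
\gamma_i(n)=\max\{\rho_gM(n),|w_i(n)|\},\qquad
M(n)=\max\{\delta,\norm{\bw(n)}_\infty\},
\]
where $\delta>0$ and $0<\rho_g\le1$. (Larger values of $\rho_g$ give the same
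gains as $\rho_g=1$.) Since $\rho_gM(n)\le\gamma_i(n)\le M(n)$,
\begin{equation}\label{gain}
\Tr\bG(n)=1,\qquad \rho_g/L\le g_i(n)\le1 .
\end{equation}
For the question to make sense, we take $D(n)>0$ almost surely and $\bw(n)$
integrable. Below, $\norm{\cdot}$ is the Euclidean or spectral norm,
$\preceq$ is the positive semidefinite order, and a bar denotes a mean, as in
$\bar\bw(n)=E[\bw(n)]$.

\section{Convergence Analysis of the ZA-PNLMS Algorithm}

\subsection{The Transform Domain Model}
Let $\tw(n)=\bw_{opt}-\bw(n)$, and put
\[
\bs(n)=\bG^{\frac12}(n)\bx(n),\qquad
\bw_N(n)=\bG^{-\frac12}(n)\bw(n),\qquad
\tw_N(n)=\bG^{-\frac12}(n)\tw(n),
\]
\[
\bP(n)=\frac{\bs(n)\bs^T(n)}{D(n)},\qquad
\bS(n)=E[\bs(n)\bs^T(n)],\qquad
\bz(n)=E[\bG^{-\frac12}(n)\sgn(\bw(n))].
\]
Note that $\sgn(\bw_N(n))=\sgn(\bw(n))$. Since
$e(n)=\bs^T(n)\tw_N(n)+v(n)$, the update \eqref{update} is equivalent to
\begin{equation}\label{exact}
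\bG^{-\frac12}(n)\tw(n+1)=(\bI-\mu\bP(n))\tw_N(n)
-\frac{\mu\,v(n)\bs(n)}{D(n)}+\rho\,\bG^{-\frac12}(n)\sgn(\bw(n)).
\end{equation}
We take two assumptions from \cite{DC}.
\begin{itemize}
\item[A1.] \emph{Slowly varying gains.} The left side of \eqref{exact} has
the same mean as $\tw_N(n+1)$.
\item[A2.] \emph{Independence.} The vector $\bx(n)$ is independent of
$\bw(n)$, and $\bs(n)$ is independent of $\tw_N(n)$. The noise $v(n)$ has
zero mean and is independent of the pair $(\bx(n),\bw(n))$.
\end{itemize}
A1 is the mean of \cite[Eq.~(13)]{DC}. A2 spells out the independence
assumption as it is applied there, in the expression for $\bS(n)$ and in
\cite[Eq.~(16)]{DC}. By A2 and \eqref{gain},
\begin{equation}\label{trace}
\bS(n)=E[\bG^{\frac12}(n)\bR\bG^{\frac12}(n)],\qquad
E[D(n)]=\Tr\bS(n)+\delta_P=\sigma_x^2+\delta_P=:\tau .
\end{equation}

\subsection{A Substitute for Angular Discretization}
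Our remaining modeling assumption is the following.
\begin{itemize}
\item[A3.] The scalar $D(n)$ is uncorrelated with the entries of $\bP(n)$.
\end{itemize}
Taking expectations in $D(n)\bP(n)=\bs(n)\bs^T(n)$ then gives
\begin{equation}\label{P}
E[\bP(n)]=\bS(n)/\tau .
\end{equation}

The model of \cite{DC} satisfies A3. There $\delta_P=0$ and
$\bs(n)=\pm r\mathbf{u}$, with the length $r$ independent of the unit vector
$\mathbf{u}$, so $D(n)=r^2$ is independent of
$\bP(n)=\mathbf{u}\mathbf{u}^T$. That model also confines $\mathbf{u}$ to the
eigenvectors of $\bS(n)$ and prescribes their probabilities, which we do not
need. For instance, A3 holds exactly for every input with values
$\pm\sigma_x$, white or colored, since then $D(n)=\tau$.

\subsection{Convergence in Mean}
We call the input \emph{nondegenerate} if there are $\lambda>0$ and $n_0$
such that $\bS(n)\succeq\lambda\bI$ for all $n\ge n_0$. This holds if
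$\bS(n)$ has an invertible limit, as the statement in \cite{DC} presupposes.
By \eqref{gain} and \eqref{trace}, it also holds whenever $\bR$ is positive
definite, with $\lambda=\rho_g\lambda_{\min}(\bR)/L$.

\begin{theorem}\label{main}
Assume A1--A3 and a nondegenerate input. Let $0<\mu<2$, and put
$q=\max\{1-\mu\lambda/\tau,\ \mu-1\}<1$.
\begin{enumerate}
\item The sequences $\bar\bw_N(n)$ and $\bar\bw(n)$ are bounded, and
\[
\limsup_{n\to\infty}\norm{\bw_{opt}-\bar\bw(n)}
\le\frac{\rho L}{(1-q)\sqrt{\rho_g}} .
\]
\item If $\bS(n)$, $\bz(n)$ and $E[\bG^{\pm\frac12}(n)]$ converge, then so do
$\bar\bw_N(n)$ and $\bar\bw(n)$, with limits
\begin{align}
\bar\bw_N(\infty)&=E[\bG^{-\frac12}(n)]\big|_\infty\bw_{opt}
-\frac{\rho}{\mu}\bigl(\Tr\bS(\infty)+\delta_P\bigr)\,
\bS^{-1}(\infty)\,\bz(\infty),\label{limN}\\
\bar\bw(\infty)&=\bw_{opt}
-\frac{\rho}{\mu}\bigl(\Tr\bS(\infty)+\delta_P\bigr)\,
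E[\bG^{\frac12}(n)]\big|_\infty\,\bS^{-1}(\infty)\,\bz(\infty).\label{lim}
\end{align}
\end{enumerate}
\end{theorem}

The case $\delta_P=0$ is \cite[Theorem~1]{DC}. The limits assumed in part~2
are exactly those on the right sides of \cite[Eqs.~(14), (15)]{DC}.

\begin{proof}
Let $\mm(n)=E[\tw_N(n)]$. At time $n$ we have
$|x_i|\,\tilde w_i=|s_i|\,\tilde w_{N,i}$ and $|s_i|=|x_i|\,g_i^{1/2}$, so A2
gives $E|x_i|\,E[\tilde w_i]=E|x_i|\,E[g_i^{1/2}]\,m_i$. Canceling
$E|x_i|>0$ yields the first of the identities
\begin{equation}\label{back}
\bar\bw(n)=\bw_{opt}-E[\bG^{\frac12}(n)]\,\mm(n),\qquad
\bar\bw_N(n)=E[\bG^{-\frac12}(n)]\,\bw_{opt}-\mm(n),
\end{equation}
and the second holds by definition. It is therefore enough to study $\mm(n)$.

The noise term in \eqref{exact} is integrable, because all the other terms
are, and it has mean zero by A2. Taking expectations in \eqref{exact} and
using A1, A2 and \eqref{P},
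\begin{equation}\label{mean}
\mm(n+1)=\Bigl(\bI-\frac{\mu}{\tau}\bS(n)\Bigr)\mm(n)+\rho\,\bz(n).
\end{equation}
For $n\ge n_0$ we have $\lambda\bI\preceq\bS(n)\preceq\tau\bI$, the upper
bound coming from $\Tr\bS(n)\le\tau$. Hence the symmetric matrix in
\eqref{mean} has norm at most $q$, and for every fixed vector $\bc$,
\begin{equation}\label{key}
\norm{\mm(n+1)-\bc}\le q\norm{\mm(n)-\bc}+r(n),\qquad
r(n)=\norm{\rho\,\bz(n)-\frac{\mu}{\tau}\bS(n)\bc}.
\end{equation}
The sequence $r(n)$ is bounded, since $\norm{\bz(n)}\le L/\sqrt{\rho_g}$ by
\eqref{gain}. By induction, $\norm{\mm(n)-\bc}$ never exceeds the larger of
$\norm{\mm(n_0)-\bc}$ and $\sup_k r(k)/(1-q)$ for $n\ge n_0$. Its upper limit
is thus finite, and taking upper limits in \eqref{key} gives
\begin{equation}\label{limsup}
(1-q)\limsup_{n\to\infty}\norm{\mm(n)-\bc}\le\limsup_{n\to\infty}r(n).
\end{equation}
For part~1, take $\bc=\mathbf{0}$ and use \eqref{back} and \eqref{gain}. For
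part~2, take $\bc=(\rho\tau/\mu)\,\bS^{-1}(\infty)\bz(\infty)$. Then
$r(n)\to0$, so $\mm(n)\to\bc$, and \eqref{back} becomes
\eqref{limN} and \eqref{lim}.
\end{proof}

\begin{remark}
The stability argument of \cite{DC} does not use angular discretization.
Likewise, part~1 holds without A3 if the regressors are identically
distributed and $\bR$ is positive definite. Indeed,
$\bQ=E[\bx\bx^T/(\norm{\bx}^2+\delta_P)]$ is then positive definite. As
$D(n)\le\norm{\bx(n)}^2+\delta_P$, A2 gives
\[
\bI\succeq E[\bP(n)]\succeq E[\bG^{\frac12}(n)\bQ\bG^{\frac12}(n)]
\succeq b\,\bI,\qquad b=\rho_g\lambda_{\min}(\bQ)/L .
\]
The same proof applies with $E[\bP(n)]$ in place of $\bS(n)/\tau$ and $b$ in
place of $\lambda/\tau$.
\end{remark}

\begin{corollary}
Assume A1--A3, $0<\mu<2$, $\bR=\sigma_x^2\bI$ and $\delta_P=0$. Suppose that
each $g_i(n)$ converges in probability to a constant $\bar g_i$, and that
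$E[\sgn(\bw(n))]$ converges. Then
\[
\bar w_i(\infty)=w_{opt,i}-\frac{\rho}{\mu\,\bar g_i}
\lim_{n\to\infty}E[\sgn(w_i(n))].
\]
\end{corollary}
\begin{proof}
Let $\bar\bG=\operatorname{diag}(\bar g_i)$. By \eqref{gain} and bounded
convergence, $\bS(n)\to\sigma_x^2\bar\bG$,
$E[\bG^{\pm\frac12}(n)]\to\bar\bG^{\pm\frac12}$, and
$\bz(n)\to\bar\bG^{-\frac12}\lim E[\sgn(\bw(n))]$. Substitute these in
\eqref{lim}.
\end{proof}

If an active tap has the correct sign with probability tending to one, its
bias is therefore $\rho\sgn(w_{opt,i})/(\mu\bar g_i)$, which is
\cite[Corollary~1]{DC}.

\section{Numerical Examples}
The following two cases can be solved by hand. They show that the hypotheses
of Theorem~\ref{main} can hold exactly, and that neither A3 nor the existence
of the limits can simply be deleted from part~2. In both we take $\mu=1$,
$\rho>0$, $\rho_g=1$, $\delta_P=0$, $v(n)=0$ and $\bw(0)=\mathbf{0}$. The
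regressors are drawn independently at each instant. Thus $\bG(n)=\bI/L$, and
A1 and A2 hold exactly.

First let $L=2$, $\mathbf{1}=(1,1)^T$ and $\bw_{opt}=\rho\mathbf{1}$. Let
$\bx(n)$ be uniform on the four points $\pm(1,1)^T$ and $\pm a(1,-1)^T$,
where $a>0$. By \eqref{update}, the weight vector moves from $\mathbf{0}$ to
$\bw_{opt}$ with probability $1/2$ and otherwise stays at $\mathbf{0}$. From
$\bw_{opt}$ it always returns to $\mathbf{0}$. The probability $p(n)$ of
being at $\bw_{opt}$ satisfies $p(n+1)=(1-p(n))/2$, so $p(n)\to1/3$ and
$\bar\bw(\infty)=\rho\mathbf{1}/3$. On the other hand,
\[
\Tr\bS(\infty)=\frac{1+a^2}{2},\qquad
\bS^{-1}(\infty)\mathbf{1}=2\cdot\mathbf{1},\qquad
\bz(\infty)=\frac{\sqrt2}{3}\,\mathbf{1},
\]
so the right side of \eqref{lim} equals $\rho(2-a^2)\mathbf{1}/3$. For $a=1$,
all the hypotheses hold and the two values agree. For $a\ne1$, only A3 fails,
and the two values differ.

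Next let $L=1$ and $w_{opt}=\rho$, and let $x(n)=\pm1$ with equal
probabilities. Then A1--A3 hold and the input is nondegenerate. The update
reads $w(n+1)=\rho-\rho\sgn(w(n))$, so $w(n)$ alternates between $0$ and
$\rho$. The mean is bounded, as part~1 asserts, but neither $z(n)$ nor
$\bar w(n)$ has a limit.

\begin{thebibliography}{99}
\bibitem{Duttweiler} D.~L. Duttweiler, ``Proportionate normalized
least-mean-squares adaptation in echo cancelers,'' \emph{IEEE Trans. Speech
Audio Process.}, vol.~8, no.~5, pp.~508--518, 2000.

\bibitem{Chen} Y.~Chen, Y.~Gu, and A.~O. Hero, ``Sparse LMS for system
identification,'' in \emph{Proc. IEEE ICASSP}, 2009, pp.~3125--3128.

\bibitem{DC} R.~L. Das and M.~Chakraborty, ``Zero attracting PNLMS algorithm
and its convergence in mean,'' arXiv:1507.02921, 2015.

\bibitem{DCj} R.~L. Das and M.~Chakraborty, ``Improving the performance of
the PNLMS algorithm using $l_1$ norm regularization,'' \emph{IEEE/ACM Trans.
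Audio, Speech, Lang. Process.}, vol.~24, 2016.

\bibitem{Slock} D.~T.~M. Slock, ``On the convergence behavior of the LMS and
the normalized LMS algorithms,'' \emph{IEEE Trans. Signal Process.}, vol.~41,
no.~9, pp.~2811--2825, 1993.

\bibitem{Yu} Y.~Yu, H.~Zhao, R.~C. de~Lamare, and L.~Lu, ``Study of
sparsity-aware subband adaptive filtering algorithms with adjustable
penalties,'' arXiv:1810.07559, 2018.

\bibitem{GM} V.~C. Gogineni and S.~Mula, ``Convergence analysis of
proportionate-type least mean square algorithms,'' arXiv:1512.04004, 2015.

\bibitem{Guo} G.~Guo, Y.~Yu, R.~C. de~Lamare, Z.~Zheng, L.~Lu, and Q.~Cai,
``Study of proximal normalized subband adaptive algorithm for acoustic echo
cancellation,'' arXiv:2108.10219, 2021.

\bibitem{DCp} R.~L. Das and M.~Chakraborty, ``On convergence of
proportionate-type normalized least mean square algorithms,'' \emph{IEEE
Trans. Circuits Syst. II}, vol.~62, no.~5, pp.~491--495, 2015.

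\bibitem{SR} C.~Samson and V.~U. Reddy, ``Fixed point error analysis of the
normalized ladder algorithm,'' \emph{IEEE Trans. Acoust., Speech, Signal
Process.}, vol.~31, 1983.

\bibitem{Polyak} B.~T. Polyak, \emph{Introduction to Optimization}. New York:
Optimization Software, 1987.
\end{thebibliography}

\end{document}
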